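# A Short Proof of the Non-uniform Convergence Theorem for First-order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Mei, Gao, Dai, Szepesvári and Schuurmans (2021) compares gradient descent (GD) with geometry-aware normalized gradient descent (GNGD) under six combinations of non-uniform smoothness and a non-uniform Łojasiewicz inequality. We prove it in about a page. One substitution gives all six GNGD rates, and one integral gives both the upper and the lower bound for GD. The upper bounds have the original constants or better ones. Two clauses about GD are false if read for every objective and step size. We give counterexamples and prove qualified forms of both. We also give a short, self-contained proof of the principal application, the linear convergence of normalized softmax policy gradient, without second derivatives and for every constant learning rate.

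## 1. Introduction

Global guarantees for gradient methods on non-convex objectives usually come from two inequalities. Smoothness turns a large gradient into a large decrease of the objective. The Łojasiewicz inequality keeps the gradient large while the objective is far from optimal (Łojasiewicz, 1963; Polyak, 1963).

Mei et al. (2021) let the coefficients in both inequalities depend on the parameter. Their Theorem 1 shows that dividing the gradient by the local smoothness coefficient can replace a polynomial rate, or a failure to converge, by a linear rate. The proof has sixteen parts and four supporting lemmas. Several parts define the GD step size through the trajectory that this step size generates.

This paper replaces the case-by-case analysis with three observations.

- In all six cases, the guaranteed progress of GNGD increases with the gradient norm. The Łojasiewicz bound can therefore be substituted once for all of them.
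- Smoothness bounds the gradient in terms of the sub-optimality. Inserting this into the hypothesis gives a GD step size that depends only on the initial sub-optimality, except in one case where no such step size need exist.
- The upper and lower rates are the two rectangle estimates of the same integral.

Section 2 illustrates the three regimes, and Section 3 fixes the definitions. Section 4 states the main theorem and relates it to earlier work. Section 5 treats policy gradient. The appendix contains complete proofs, with the main theorem in Appendix A.1.

## 2. Motivation

For $f(x)=|x|^p$ with $p>1$, a gradient step of size $s$ maps $x\neq0$ to
$$\big(1-sp|x|^{p-2}\big)\,x .$$
Fix $s$ and let $x\to0$. The factor tends to $1$ when $p>2$, so GD slows down. It is constant when $p=2$. It is unbounded when $p<2$, so GD overshoots. A step size proportional to $|x|^{2-p}$ makes the factor constant for every $p$.

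The general proof follows this calculation, with the sub-optimality in place of $|x|^p$ and the Łojasiewicz degree $\xi$ in place of $1/p$.

## 3. Non-uniform Properties and Algorithms

Let $f:\mathbb R^d\to\mathbb R$ be differentiable and bounded below. Write
$$\delta(\theta)=f(\theta)-\inf f,\qquad g(\theta)=\|\nabla f(\theta)\|_2 .$$

### 3.1. Non-uniform Smoothness

**Definition 1 (NS).** The function $f$ satisfies NS with coefficient $\beta(\theta)\in(0,\infty)$ if
$$\big|f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle\big|\le\frac{\beta(\theta)}2\,\|\theta'-\theta\|_2^2 \tag{1}$$
whenever $\delta(\theta)>0$ and $\theta'=\theta-s\nabla f(\theta)$ with $0\le s\le1/\beta(\theta)$.

Mei et al. (2021) require (1) for all pairs $\theta,\theta'$, so their assumption implies this one. Restricting to the gradient segment is in the spirit of directional smoothness (Mishkin et al., 2024). It admits examples such as $x^4$, with $\beta(x)=12x^2$.

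### 3.2. Non-uniform Łojasiewicz Inequality

**Definition 2 (NŁ; Mei et al., 2020).** The function $f$ satisfies NŁ with degree $\xi<1$ and coefficient $C(\theta)>0$ if $g(\theta)\ge C(\theta)\,\delta(\theta)^{1-\xi}$ for all $\theta$.

We set $\alpha=1-2\xi$. Then NŁ reads $g^2\ge C(\theta)^2\delta^{1+\alpha}$.

### 3.3. Geometry-aware Gradient Descent

**Definition 3 (GD and GNGD).** Both methods iterate $\theta_{t+1}=\theta_t-s_t\nabla f(\theta_t)$. GD takes $s_t=\eta_t>0$, written $\eta$ when constant. GNGD takes $s_t=1/\beta(\theta_t)$.

We write $\delta_t,g_t,\beta_t$ for the values at $\theta_t$ and assume $\delta_1>0$. A run *terminates* if some $\delta_t$ equals zero, after which it stays at that minimizer. A constant $\eta$ is *admissible* for a run if $\eta\beta_t\le1$ whenever $\delta_t>0$.

## 4. Non-uniform Analysis

Each of the six hypotheses has the form $\beta\le B(g,\delta)$ at all non-optimal points. Table 1 lists them with their original labels. Its last two columns define the constants in the conclusions.

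| Case | Degree | $B(g,\delta)$ | $k$ | $b(\delta)$ |
|---|---|---|---|---|
| (1a) | $\xi<\frac12$ | $c\,\delta^\alpha$ | $C^2/(2c)$ | $c\,\delta^\alpha$ |
| (1b) | $\xi<\frac12$ | $c\,g^{\alpha/(1-\xi)}$ | $C^{1/(1-\xi)}/(2c)$ | $c^{1+\alpha}(2\delta)^\alpha$ |
| (2a) | $\xi\le\frac12$ | $L_0+L_1g$ | $C^2/(2L_0+2L_1C\delta_1^{1-\xi})$ | $2L_0+2L_1^2\delta$ |
| (2b) | $\xi\le\frac12$ | $L_0g^2/\delta^{1+\alpha}+L_1g$ | $C/(2L_0C+2L_1\delta_1^{1-\xi})$ | – |
| (3a) | $\frac12<\xi<1$ | $c\,g^{\alpha/(1-\xi)}$ | $C^{1/(1-\xi)}/(2c)$ | – |
| (3b) | $\frac12<\xi<1$ | $c\,\delta^\alpha$ | $C^2/(2c)$ | – |

*Table 1. Here $c>0$, and $L_0,L_1\ge0$ are not both zero.*

The linear and polynomial rates are denoted by
$$R_0(k,t)=\delta_1e^{-k(t-1)},\qquad R_a(k,t)=\big(\delta_1^{-a}+ak(t-1)\big)^{-1/a}\quad(a>0).$$

**Theorem 1.** Let $f$ satisfy NS, NŁ and one row of Table 1. Assume $C:=\inf_tC(\theta_t)>0$ for the run under consideration.

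**(1)** In cases (1a) and (1b):

- GNGD satisfies $\delta_t\le R_0(k,t)$.
- GD with admissible $\eta$ satisfies $\delta_t\le R_\alpha(\eta C^2/2,t)$, and every $\eta\le1/b(\delta_1)$ is admissible.
- Every non-terminating GD run with bounded step sizes has $\delta_t\in\Omega(t^{-1/\alpha})$. For every $\eta\le1/(6b(\delta_1))$, GD has $\delta_t\in\Theta(t^{-1/(1-2\xi)})$.

**(2)** In cases (2a) and (2b):

- GNGD satisfies $\delta_t\le R_\alpha(k,t)$, and GD with admissible $\eta$ satisfies $\delta_t\le R_\alpha(\eta C^2/2,t)$. Both rates are $O(t^{-1/(1-2\xi)})$ for $\xi<\frac12$ and linear for $\xi=\frac12$. In (2a), every $\eta\le1/b(\delta_1)$ is admissible.
- If $\eta\le1/B(g_1,\delta_1)$, then $k\ge\eta C^2/2$. The inequality is strict if also $L_1>0$ and $g_1>C\delta_1^{1-\xi}$.

**(3)** In cases (3a) and (3b):

- GNGD satisfies $\delta_t\le R_0(k,t)$.
- Suppose $f$ has a unique minimizer and $C(\theta)$ is bounded away from zero on $\{0<\delta\le\varepsilon\}$ for some $\varepsilon>0$. Then no non-terminating GD run with $\inf_t\eta_t>0$ has $\delta_t\to0$.

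**Remark 1.** Theorem 1 contains every rate derived in the original proof. The step sizes used there for the upper bounds, $\eta=1/\sup_tB(g_t,\delta_t)$, are admissible. The original comparison of $C$ with $C^2$ can be read from the table: in (2b) with $C<1$,
$$k\ge \frac{C}{2L_0+2L_1\delta_1^{1-\xi}},$$
whereas the GD constant is $\eta C^2/2$.

### 4.1. Examples and Scope

**Proposition 1.**

1. For each $\xi\in(\frac12,1)$, the function $|x|^{1/\xi}$ satisfies (3a), (3b) and the further assumptions of Theorem 1(3). For every constant $\eta$, GD fails to converge from all but countably many initial points.
2. There is a function satisfying (2a), (3a) and (3b), for the respective degrees, on which a constant-step GD run coincides with GNGD and reaches the minimizer in one step.
3. There is a function satisfying (2b) on which $C>0$ for every GNGD run and every constant-step GD run. Yet for every constant $\eta$, GD has $\delta_t\not\to0$ from almost every initial point.

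The functions in parts 2 and 3 satisfy (1) for all pairs of points.

**Remark 2.** These examples explain where Theorem 1 is worded differently from the original.

- *Non-convergence in (3).* The original states this clause without conditions, and its proof does not address it. Part 2 refutes it as a claim about every function and every run. Part 1 proves it as a worst-case claim for every $\xi$, and Theorem 1(3) proves it for a general class of functions. We do not claim that this class is the largest possible.
- *The GD step size in (2b).* The original proof takes $\sup_tB(g_t,\delta_t)$ to be finite and uses its reciprocal as $\eta$. Admissibility makes that assumption explicit. Part 3 shows that the other hypotheses do not supply it.
- *The better constant in (2).* This compares upper bounds, as in the original proof. By part 2, the actual runs can coincide.

### 4.2. Existing Analyses

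**Sources of the ingredients.** Combining a descent inequality with gradient domination goes back to Polyak (1963). Comparing a recursion with an integral is standard in Łojasiewicz theory (Attouch & Bolte, 2009). So is bounding the length of a descent path by a power of the sub-optimality (Łojasiewicz, 1963; Absil et al., 2005). Li et al. (2023) control generalized smoothness along a trajectory by bounding the gradient through the function value, and our GD step size uses that idea. For $\xi=0$, lower bounds from a reversed decrement inequality appear in Mei et al. (2020) and Liu et al. (2024, Theorem 2.10). What we add is an arrangement of these tools that treats the six cases together.

**Later results.** Ren et al. (2021) study GD and Polyak steps under local homogeneous conditions close to case (1). Yang et al. (2024) normalize by a power of the gradient norm, with a step size depending on the target accuracy. Vaswani & Babanezhad (2025) and Vaswani et al. (2026) give two-phase analyses of line search and normalized steepest descent when the Hessian is bounded by an affine function of the objective. These results concern other hypotheses or algorithms, and we know of no later proof of the whole theorem.

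## 5. Policy Gradient

Mei et al. (2021, Theorem 3) apply their analysis to softmax policy gradient. They estimate the Hessian of the value function, compare gradient norms along a step, and bound the NŁ coefficient using invariant regions and earlier convergence results. Two short lemmas can replace these steps. This section is independent of Theorem 1.

### 5.1. RL Settings and Notations

Consider a finite Markov decision process (MDP) with $S$ states, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. Let $V^\pi$ and $A^\pi$ be the value and advantage functions of a policy $\pi$, and let $V^*$ be the optimal value. An action is *optimal* at a state if it has zero advantage there under an optimal policy. We exclude the trivial case in which all actions are optimal at all states.

For an initial distribution $\nu$, put
$$D^\pi_\nu(s)=\sum_{j\ge0}\gamma^j\Pr(s_j=s\mid s_0\sim\nu,\pi),\qquad d^\pi_\nu=(1-\gamma)D_\nu^\pi .$$
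Fix $\mu$ with $\min_s\mu(s)>0$. Let $C_\infty=\max_\pi\|d^\pi_\mu/\mu\|_\infty$ and $\kappa=C_\infty/(1-\gamma)$, so that $\mu\le D^\pi_\mu\le\kappa\mu$.

Let $P_\pi$ and $r_\pi$ be the transition matrix and expected reward under $\pi$. The Bellman equation gives $V^{\pi'}-V^\pi=(I-\gamma P_{\pi'})^{-1}(r_{\pi'}+\gamma P_{\pi'}V^\pi-V^\pi)$. This is the performance difference identity of Kakade & Langford (2002):
$$V^{\pi'}(\nu)-V^\pi(\nu)=\sum_sD_\nu^{\pi'}(s)\sum_a\pi'(a|s)A^\pi(s,a). \tag{2}$$

Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $G=\nabla_\theta V^{\pi_\theta}(\mu)$. Differentiating (2) at $\pi'=\pi=\pi_\theta$, where the inner sums vanish, gives
$$G(s,a)=D_\mu^\pi(s)\,\pi(a|s)\,A^\pi(s,a),\qquad \sum_aG(s,a)=0. \tag{3}$$
Here $G\ne0$, since otherwise $A^\pi=0$ and all policies have the same value.

### 5.2. Geometry-aware Normalized PG (GNPG)

GNPG is the iteration $\theta_{t+1}=\theta_t+\eta\,G_t/\|G_t\|_2$. We write $\pi_t,V_t,A_t$ for the quantities at $\theta_t$, and $D_t=D_\mu^{\pi_t}$. The results below hold for every $\eta>0$.

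**Lemma 1 (Ascent).** We have $V_{t+1}(s)\ge V_t(s)$ for all $s$, and
$$V_{t+1}(\mu)-V_t(\mu)\ge\eta e^{-2\kappa\eta}\,\|G_t\|_2 .$$

**Lemma 2 (Non-vanishing NŁ coefficient).** We have
$$c_*:=\inf_{t,s}\ \max_{a\text{ optimal at }s}\pi_t(a|s)>0 .$$

**Theorem 2.** Let $M$ be the maximum of $\|d_\mu^{\pi^*}/\mu\|_\infty$ over deterministic optimal policies $\pi^*$. For every distribution $\rho$ and all $t\ge1$,
$$V^*(\rho)-V_t(\rho)\le\Big\|\frac\rho\mu\Big\|_\infty\big(V^*(\mu)-V_1(\mu)\big)\,e^{-\lambda(t-1)},\qquad \lambda=\frac{\eta e^{-2\kappa\eta}(1-\gamma)\,c_*}{M\sqrt S}.$$

**Remark 3.** The learning rate in Mei et al. (2021, Theorem 3) is $\eta=1/((8\kappa-2)\sqrt S)\le1/(6\kappa)$. For this choice $e^{-2\kappa\eta}>\frac12$, so
$$\lambda>\frac{(1-\gamma)^2\,c_*}{\big[12(1-\gamma)+16(C_\infty-(1-\gamma))\big]\,S\,M}.$$
When optimal actions are unique, as their proof assumes, the right side is their exponent. Their prefactor also follows, because $\rho\le d_\rho^\pi/(1-\gamma)$.

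**Remark 4.** Bounding the improvement at each state directly, without smoothness, is the approach of Liu et al. (2024). Lemma 1 adds a comparison of consecutive occupancy measures, which recovers the constant above. Lemma 2 works with $e^{-\theta(s,a)}$. Bengio et al. (2026, Appendix A) use these coordinates in the same way for one-state gradient flow, and our proof is a discrete version for general MDPs. Conservation of the sum of logits is used by Agarwal et al. (2021).

## 6. Conclusions and Future Work

The rates in the non-uniform convergence theorem follow from a two-sided estimate for one gradient step, a monotone substitution and an integral comparison. The policy gradient application needs only the performance difference identity and elementary estimates for the exponential. We have not characterized all objectives in case (3) for which non-terminating GD must fail. Like the original argument, ours gives no quantitative lower bound on $c_*$ for general MDPs.

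# Appendix

## A. Proofs for Section 4

### A.1. Main Theorem 1

The upper bounds are trivial after termination, so we consider only steps with $\delta_t>0$.

**Basic estimates.** If $s_t\beta_t\le1$, then (1) gives
$$\tfrac12s_tg_t^2\ \le\ \delta_t-\delta_{t+1}\ \le\ \tfrac32s_tg_t^2. \tag{4}$$
Take a step of size $1/\beta$ from any non-optimal point. The new sub-optimality is non-negative, so
$$g^2\le2\beta\delta. \tag{5}$$
For $a\ge0$ and $0<\delta_{t+1}\le\delta_t$,
$$\frac{\delta_t-\delta_{t+1}}{\delta_t^{1+a}}\ \le\ \int_{\delta_{t+1}}^{\delta_t}\frac{dx}{x^{1+a}}\ \le\ \frac{\delta_t-\delta_{t+1}}{\delta_{t+1}^{1+a}}. \tag{6}$$
If the left side is always at least $q>0$, summation gives $\int_{\delta_t}^{\delta_1}x^{-1-a}dx\ge q(t-1)$. That is,
$$\delta_t-\delta_{t+1}\ge q\,\delta_t^{1+a}\ \text{ for all }t\quad\Longrightarrow\quad\delta_t\le R_a(q,t). \tag{7}$$

**First part: GNGD in all six cases.** In every row of Table 1, $B(g,\delta)/g^2$ is a non-negative combination of non-positive powers of $g$. Hence $g^2/B(g,\delta)$ is non-decreasing in $g$. By (4) and NŁ,
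$$\delta_t-\delta_{t+1}\ \ge\ \frac{g_t^2}{2B(g_t,\delta_t)}\ \ge\ \frac{C^2\delta_t^{1+\alpha}}{2B(C\delta_t^{1-\xi},\delta_t)}.$$
In cases (1) and (3), the right side equals $k\delta_t$. In case (2), its denominator is a constant plus $2L_1C\delta_t^{1-\xi}$, which is largest at $t=1$. The right side is then at least $k\delta_t^{1+\alpha}$, since
$$k=\frac{C^2}{2B(C\delta_1^{1-\xi},\delta_1)}.$$
Now (7) gives all six rates. This formula for $k$ also proves the comparison in (2), because there $B$ is non-decreasing in $g$, and strictly increasing if $L_1>0$.

**Second part: upper bounds for GD.** For admissible $\eta$, (4) and NŁ give $\delta_t-\delta_{t+1}\ge\frac12\eta C^2\delta_t^{1+\alpha}$, and (7) applies.

To find admissible step sizes, we check that $\beta\le b(\delta)$. In (1a) this is the hypothesis. In (1b) and (2a), inserting (5) gives respectively
$$\beta\le c\,(2\beta\delta)^{\alpha/(1+\alpha)},\qquad \beta\le L_0+L_1\sqrt{2\beta\delta}\le L_0+\tfrac12\beta+L_1^2\delta,$$
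and we solve for $\beta$. Now let $\eta\le1/b(\delta_1)$. If $\delta_t\le\delta_1$, then $\eta\beta_t\le1$, so $\delta_{t+1}\le\delta_t$ by (4). By induction, $\eta$ is admissible.

**Third part: lower bound for GD in case (1).** Write $b(\delta)=c_0\delta^\alpha$, and let $\eta_t\le H$. If $Hb(\delta_t)>\frac16$ for all $t$, then $\delta_t$ is bounded away from zero and we are done. Once $Hb(\delta_t)\le\frac16$, (4) and (5) give
$$0\le\delta_t-\delta_{t+1}\le3\eta_t\beta_t\delta_t\le3Hc_0\,\delta_t^{1+\alpha}\le\tfrac12\delta_t .$$
The condition therefore persists, and $\delta_{t+1}\ge\delta_t/2$. From then on, each integral in (6) with $a=\alpha$ is at most $3Hc_02^{1+\alpha}$. Summing gives $\delta_t^{-\alpha}\in O(t)$. For constant $\eta=H\le1/(6b(\delta_1))$, the display holds from $t=1$, so the run does not terminate.

**Fourth part: non-convergence of GD in case (3).** Let $\theta^*$ be the minimizer, and let $C(\theta)\ge C_0>0$ on $\{0<\delta\le\varepsilon\}$. Run GNGD from any $\theta$ in this set. By the first part, its sub-optimality decays geometrically at a rate independent of $\theta$. By (5) and NŁ, each step has length
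$$g/\beta\le2\delta/g\le2\delta^\xi/C_0 .$$
These lengths are summable, so the run converges, necessarily to $\theta^*$. Thus, with $K$ independent of $\theta$,
$$r(\theta):=\|\theta-\theta^*\|_2\le K\delta(\theta)^\xi,\qquad\text{and so}\qquad \frac{g(\theta)}{r(\theta)}\ge\frac{C_0}K\,\delta(\theta)^\alpha .$$
Suppose a non-terminating GD run with $\inf_t\eta_t>0$ has $\delta_t\to0$. Then $r_t:=r(\theta_t)\to0$, and $g_t/r_t\to\infty$ because $\alpha<0$. For all large $t$ we get $r_{t+1}\ge\eta_tg_t-r_t\ge2r_t>0$, a contradiction. ∎

### A.2. Examples in Proposition 1

**Part 1.** Put $p=1/\xi\in(1,2)$. Then $g=p\,\delta^{1-\xi}$, so we may take $C(x)=p$. Let $\beta(x)=2p|x|^{p-2}=2p\,\delta^\alpha$. The gradient segment runs from $x$ to $x/2$, and on it $0\le f''\le\beta(x)$. Thus NS, (3a) and (3b) hold.

The GD map is odd and is strictly convex on $(0,\infty)$, so every point has finitely many preimages. Only countably many initial points therefore reach $0$. Theorem 1(3) applies to all the others.

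**Part 2.** Let $f(x)=x^2$ for $|x|\le1$ and $f(x)=3-2e^{1-|x|}$ otherwise. Its derivative is $2$-Lipschitz, so (1) holds everywhere with $\beta=2$. This gives (2a). Both $\delta$ and $g$ are bounded, so (3a) and (3b) hold for large $c$. The only stationary point is the minimizer, so NŁ holds for every degree with some $C(x)>0$.

From $x_1=1$, both GNGD and GD with $\eta=\frac12$ give $x_2=0$. The run visits only two points, so $C>0$.

**Part 3.** Let
$$h(x)=\log(1+e^{-x}),\qquad f(x,y)=\sqrt{h(x)^2+y^2},\qquad \xi=-\tfrac12 .$$
Then $\delta=f$, $h'=-(1-e^{-h})$ and $0<h''\le\frac14$. For $v\ne0$, the Euclidean norm satisfies
$$0\le\|v'\|-\|v\|-\frac{\langle v,v'-v\rangle}{\|v\|}\le\frac{\|v'-v\|^2}{2\|v\|}.$$
Taking $v=(h(x),y)$ proves (1) for all pairs, with $\beta=1/f+\frac14$.

We have $\nabla f=(hh',y)/f$, and one of $h$ and $|y|$ is at least $f/\sqrt2$. Hence
$$g\ge\big(1-e^{-f/\sqrt2}\big)/\sqrt2\ge\tfrac13\min\{1,f\}.$$
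It follows that $\beta\le12g^2/f^3+4g$, which is (2b). Also, $C(\theta)=g/f^{3/2}$ is bounded away from zero on every sublevel set.

GNGD stays in a sublevel set by (4). Under GD, $x_t$ increases and $y_{t+1}=(1-\eta/\delta_t)y_t$, so $|y_{t+1}|\le\max\{|y_t|,\eta\}$. Thus GD also stays in a sublevel set, and $C>0$ for both methods.

For fixed $\eta$, each $\delta_t$ is a non-constant real-analytic function of the initial point. For almost every initial point, therefore, $y_1\neq0$ and $\delta_t\ne\eta$ for all $t$, so $y_t$ never vanishes. Then $\delta_t\to0$ would force $|y_t|\to\infty$, which contradicts $|y_t|\le\delta_t$. ∎

## B. Proofs for Section 5

**Proof of Lemma 1.** Drop the index $t$ and use primes for time $t+1$. Put $u=\eta G/\|G\|_2$, so that $|u(s,a)|\le\eta$. Then
$$\pi'(a|s)=\pi(a|s)\,e^{u(s,a)}/Z_s,\qquad Z_s=\sum_a\pi(a|s)e^{u(s,a)}\le e^\eta .$$
By (3), $u$ and $A$ have the same sign in every coordinate, so $A\,(e^u-1)\ge e^{-\eta}Au\ge0$. Since $\sum_a\pi A=0$, at each state
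$$\sum_a\pi'A=\frac1{Z_s}\sum_a\pi A\,(e^u-1)\ \ge\ e^{-2\eta}\sum_a\pi Au\ \ge\ 0 .$$
By (2), $V'\ge V$ at every state. With $m=\min_sD'(s)/D(s)$, (2) and (3) also give
$$V'(\mu)-V(\mu)\ge me^{-2\eta}\langle G,u\rangle=me^{-2\eta}\,\eta\|G\|_2 .$$

It remains to bound $m$. We have $D=\mu+\gamma P_\pi^\top D$, the same identity for $D'$, and $P_{\pi'}\ge e^{-2\eta}P_\pi$ entrywise. At a state $s$ attaining the minimum,
$$mD(s)=D'(s)\ge\mu(s)+me^{-2\eta}\big(D(s)-\mu(s)\big).$$
Rearranging and using $D\le\kappa\mu$ gives
$$1/m\le1+(1-e^{-2\eta})(\kappa-1)\le e^{2\eta(\kappa-1)} .$$
Hence $me^{-2\eta}\ge e^{-2\kappa\eta}$. ∎

**Proof of Lemma 2.** Values are bounded. By Lemma 1, $G_t\to0$ and $V_t$ converges at every state, so $A_t$ has a limit $A_\infty$. By (3) and $D_t\ge\mu$,
$$A_\infty(s,a)\ne0\quad\Longrightarrow\quad\pi_t(a|s)\to0. \tag{8}$$

Suppose $A_\infty(s,\bar a)>0$ for some $s$ and $\bar a$. Fix this state and omit it from the notation. By (3), the update has the form
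$$\theta_{t+1}(a)-\theta_t(a)=w_t\,e^{\theta_t(a)}A_t(a),$$
where $w_t>0$ does not depend on $a$. Each increment has absolute value at most $\eta$, so the mean value theorem gives
$$e^{-\theta_t(a)}-e^{-\theta_{t+1}(a)}=w_t\,A_t(a)\,z_t(a),\qquad z_t(a)\in[e^{-\eta},e^\eta]. \tag{9}$$

Sum (9) for $a=\bar a$. The partial sums on the left are bounded above, and $A_t(\bar a)$ has a positive limit. Hence $\sum_tw_t<\infty$. Now sum (9) for an arbitrary $a$. Advantages are bounded, so $e^{-\theta_t(a)}$ is bounded, which means every logit at $s$ is bounded below. By (3), these logits have a constant sum, so they are also bounded above. Then $\pi_t(\bar a|s)$ is bounded away from zero, contradicting (8).

Thus $A_\infty\le0$. Applying (2) with $\pi'$ optimal gives $V_t\to V^*$, so $A_\infty$ is the optimal advantage function. By (8), the probability of every non-optimal action tends to zero. The optimal actions at each state therefore have total probability tending to one. Every $\pi_t(a|s)$ is positive and the MDP is finite, so $c_*>0$. ∎

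**Proof of Theorem 2.** Put $\Delta_t=V^*(\mu)-V_t(\mu)$. For a given $t$, let $\pi^*$ choose at each state $s$ an optimal action $a_s$ of largest probability under $\pi_t$. By (2), (3), $D_t\ge\mu$ and the Cauchy–Schwarz inequality,
$$\Delta_t=\sum_s\frac{D_\mu^{\pi^*}(s)}{D_t(s)\,\pi_t(a_s|s)}\,G_t(s,a_s)\le\frac{M\sqrt S}{(1-\gamma)\,c_*}\,\|G_t\|_2 .$$
Lemma 1 now gives $\Delta_{t+1}\le(1-\lambda)\Delta_t\le e^{-\lambda}\Delta_t$. Finally, $V^*-V_t\ge0$ at every state, so $V^*(\rho)-V_t(\rho)\le\|\rho/\mu\|_\infty\Delta_t$. ∎
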